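# A Short Proof of Finite Termination of an Exchange Method for Min-Max Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang and Wu proposed an exchange method for convex min-max problems with smooth data, a compact index set, and a Slater point. Assuming that the subproblems are solvable and the iterates are bounded, we give one short argument for finite termination in all three of their cases: strictly convex objective components, strictly convex constraints, and uniformly spanning objective gradients with multipliers bounded away from zero. The argument evaluates the Lagrangian at the midpoint of two consecutive iterates. In the second case, their lower bound on the multipliers is unnecessary, but some constraint must be retained at some iteration. An example shows that this proviso, which their statement omits, is needed. We also bound the error in the objective value at termination.

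**KEYWORDS** Convex programming; exchange method; finite termination; semi-infinite programming

**MATHEMATICS SUBJECT CLASSIFICATION** 90C34; 90C25; 90C47; 65K05

## 1. Introduction

This article concerns the semi-infinite min-max problem

$$
(P)\qquad \min_{x\in\mathbb R^n}\ f(x):=\max\{f_1(x),\dots,f_\ell(x)\}\quad \text{s.t.}\quad g(x,\omega)\le 0\ \ \forall\omega\in\Omega,
$$

under the following standing conditions.

**Assumption 1.1.**

(a) The set $\Omega\subset\mathbb R^m$ is nonempty and compact.

(b) Each $f_i:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable.

(c) The function $g$ is continuous on $\mathbb R^n\times\Omega$, and each $g(\cdot,\omega)$ is convex and differentiable.

(d) Some $\hat x\in\mathbb R^n$ satisfies $g(\hat x,\omega)<0$ for every $\omega\in\Omega$.

An exchange method solves a sequence of finite relaxations of $(P)$, adding violated constraints and discarding others. Building on Lai and Wu [4] and on Zhang, Wu, and López [11], Zhang and Wu [10] studied the version that keeps only constraints with positive multipliers. Their main result is finite termination when the iterates are bounded and either a strict convexity condition [10, Theorem 3.1] or a rank condition [10, Theorem 3.2] holds. Related exchange methods for conic constraints appear in [3, 5]. Oustry and Cerulli [6] obtain rates by duality for strongly convex objectives and constraints linear in $x$.

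The proof in [10] starts from two identities for the increase in the optimal value, involving four families of Taylor remainders. In the strictly convex cases, it then shows that the subproblems have unique solutions and that the newest constraint survives the dropping step. The rank condition is handled by a separate chain of asymptotic estimates.

For a strictly convex objective, a short argument is already known. Results on dropping constraints in that setting go back to Topkis [9], Eaves and Zangwill [2], and Blankenship and Falk [1]. The closest proof to ours is that of Schmid and Poursanidis [8, Lemma 3.4], which evaluates $f$ at the midpoint of two consecutive iterates. In the limit, this shows that $f$ is constant on a segment. That is no contradiction in the other two cases of [10], where $f$ may be piecewise linear.

We borrow the midpoint from this earlier work and evaluate the *Lagrangian* there. (The first identity in [10, Theorem 2.3] expands the same Lagrangian at the next iterate.) This shows that every function whose multiplier stays away from zero is constant on the limiting segment, and each of the three hypotheses forbids that. No remainder estimates, uniqueness of solutions, or survival of the newest constraint are needed. For a strictly convex objective alone, we claim no improvement on the classical proof. The simplification is that essentially the same few lines prove the whole theorem, and we know of no earlier argument that does so.

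Section 2 states the algorithm and the midpoint inequality. Section 3 proves termination and estimates the error. Section 4 gives an example of cycling, and Section 5 contains final comments.

## 2. Algorithm description

For a finite set $B\subset\Omega$, consider the subproblem

$$
P[B]:\qquad \min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad g(x,\omega)\le0\ \ \forall\omega\in B.
$$

In [10] it is written in the equivalent epigraph form, with a variable $x_{n+1}$ that equals $f(x)$ at an optimum. Multipliers for a solution $x$ are numbers $\lambda_i\ge0$ and $\nu(\omega)\ge0$, $\omega\in B$, such that

$$
\begin{gathered}
\sum_{i=1}^{\ell}\lambda_i=1,\qquad \sum_{i=1}^{\ell}\lambda_i\nabla f_i(x)+\sum_{\omega\in B}\nu(\omega)\nabla_x g(x,\omega)=0,\\
\lambda_i\,(f_i(x)-f(x))=0\ \ \forall i,\qquad \nu(\omega)\,g(x,\omega)=0\ \ \forall\omega\in B.
\end{gathered}
\tag{1}
$$

They exist because the epigraph form is a convex program with a Slater point [7, Section 28]. As in [10], the algorithm presupposes that each subproblem it meets has a solution. Any solution and any multipliers may be chosen.

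**Algorithm 2.1** (Zhang and Wu [10]).

**Step 0.** Fix $\rho>0$ and a finite set $\Omega_0\subset\Omega$. Compute a solution $x^0$ of $P[\Omega_0]$, and put $k:=0$.

**Step 1.** If $g(x^k,\omega)\le\rho$ for all $\omega\in\Omega$, return $x^k$. Otherwise, pick $\omega^k_{new}\in\Omega$ with $g(x^k,\omega^k_{new})>\rho$, and put $\bar\Omega_{k+1}:=\Omega_k\cup\{\omega^k_{new}\}$.

**Step 2.** Compute a solution $x^{k+1}$ of $P[\bar\Omega_{k+1}]$ with multipliers $\lambda^{k+1}$, $\nu^{k+1}$.

**Step 3.** Put $\Omega_{k+1}:=\{\omega\in\bar\Omega_{k+1}\mid\nu^{k+1}(\omega)>0\}$, increase $k$ by one, and repeat from Step 1.

Let $v^*$ be the infimum in $(P)$, and write

$$
v_k:=f(x^k),\qquad z^k:=\tfrac12(x^k+x^{k+1}).
$$

Each $x^k$ solves a relaxation of $(P)$, so $v_k\le v^*\le f(\hat x)$. For $k\ge1$, we also have

$$
v_k\le\sum_{i=1}^{\ell}\lambda_i^kf_i(y)+\sum_{\omega\in\Omega_k}\nu^k(\omega)\,g(y,\omega)\qquad\forall y\in\mathbb R^n.
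\tag{2}
$$

Indeed, the right side is convex in $y$, and by (1) it has zero gradient and value $v_k$ at $y=x^k$.

**Lemma 2.1.** *If $k\ge1$ and $x^{k+1}$ is generated, then $v_k\le v_{k+1}$ and*

$$
\sum_{i=1}^{\ell}\lambda_i^k\,\big[v_{k+1}-f_i(z^k)\big]+\sum_{\omega\in\Omega_k}\nu^k(\omega)\,\big[-g(z^k,\omega)\big]\ \le\ v_{k+1}-v_k,
\tag{3}
$$

*where every bracket is nonnegative.*

*Proof.* Both $x^k$ and $x^{k+1}$ satisfy the constraints indexed by $\Omega_k$. Hence (2) with $y=x^{k+1}$ gives $v_k\le v_{k+1}$, and convexity then makes the brackets nonnegative. Inequality (3) is (2) with $y=z^k$. □

## 3. Finite termination analysis

We use one elementary fact about a convex function $h$ and the midpoint $z$ of a segment $[a,b]$:

$$
h(z)\ge\max\{h(a),h(b)\}\quad\Longrightarrow\quad h\text{ is constant on }[a,b].
\tag{4}
$$

To see this, note that $h\le h(z)$ on $[a,b]$, while $h(y)+h(a+b-y)\ge2h(z)$ for each $y\in[a,b]$.

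**Theorem 3.1.** *Let Assumption 1.1 hold and let $\{x^k\}$ be bounded. Algorithm 2.1 stops after finitely many iterations under any one of the following conditions, where $\sigma>0$ is a constant.*

(A) *Every $f_i$ is strictly convex.*

(B) *Every $g(\cdot,\omega)$ is strictly convex, and $\sum_{\omega\in\Omega_k}\nu^k(\omega)\ge\sigma$ for all large $k$.*

(C) *For all large $k$ and all $d\in\mathbb R^n$, $\ \sum_{i=1}^{\ell}\lambda_i^k\big(\nabla f_i(x^k)^Td\big)^2\ge\sigma\|d\|^2$.*

*Proof.* Suppose that the algorithm never stops. The sequence $\{v_k\}_{k\ge1}$ is nondecreasing and bounded above, so it has a finite limit $v$. Thus both sums in (3) tend to zero. Pass to a subsequence along which

$$
x^k\to a,\qquad x^{k+1}\to b,\qquad \lambda^k\to\lambda,\qquad \omega^k_{new}\to\bar\omega,
$$

and put $z:=(a+b)/2$. Steps 1 and 2 give $g(a,\bar\omega)\ge\rho>0\ge g(b,\bar\omega)$, so $a\ne b$.

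If $\lambda_i>0$, the first sum in (3) yields $f_i(z)=v\ge\max\{f_i(a),f_i(b)\}$. By (4), $f_i$ is constant on $[a,b]$. This contradicts (A), since $\sum_i\lambda_i=1$. It also gives $\nabla f_i(a)^T(b-a)=0$ whenever $\lambda_i>0$, which contradicts the limit of (C) with $d=b-a$.

Under (B), let $\eta^k$ maximize $g(z^k,\cdot)$ over $\Omega_k$, and let $\eta\in\Omega$ be a cluster point of $\{\eta^k\}$ along the subsequence. The second sum in (3) is at least $-\sigma g(z^k,\eta^k)\ge0$, so $g(z,\eta)=0\ge\max\{g(a,\eta),g(b,\eta)\}$. By (4), $g(\cdot,\eta)$ is constant on $[a,b]$, which contradicts its strict convexity. □

The termination theorems of [10], which also assume bounded iterates, follow at once.

(a) The first alternative of [10, Theorem 3.1] is condition (A).

(b) The second alternative of [10, Theorem 3.1] asks that every $g(\cdot,\omega)$ be strictly convex and that $\nu^k(\omega)\ge\delta>0$ for all $\omega\in\Omega_k$ and all large $k$. When these sets $\Omega_k$ are nonempty, this gives (B) with $\sigma=\delta$. The proof in [10] tacitly uses nonemptiness, and Example 4.1 shows that the statement is false without some such proviso.

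(c) Let $A^k$ be the matrix whose rows are the $\nabla f_i(x^k)^T$ with $\lambda^k_i>0$. The hypotheses of [10, Theorem 3.2] include that, for large $k$, the positive $\lambda_i^k$ and the least eigenvalue of $(A^k)^TA^k$ are at least a constant $\sigma_2>0$. Then

$$
\sum_{i=1}^{\ell}\lambda_i^k\big(\nabla f_i(x^k)^Td\big)^2\ge\sigma_2\|A^kd\|^2\ge\sigma_2^2\|d\|^2,
$$

so (C) holds. The other hypotheses made there, namely two-sided bounds on $\nu^k$ and the inclusion $\omega^k_{new}\in\Omega_{k+1}$, are not needed.

The next result removes $\delta$ from case (b). It covers every run in that case except those with $\Omega_k=\emptyset$ for all $k\ge1$.

**Corollary 3.1.** *Let Assumption 1.1 hold, let $\{x^k\}$ be bounded, and let every $g(\cdot,\omega)$ be strictly convex. If $\Omega_p\neq\emptyset$ for some $p\ge1$, then Algorithm 2.1 stops after finitely many iterations.*

*Proof.* Suppose not. Since $x^p\ne x^{p+1}$, strict convexity gives $g(z^p,\omega)<0$ for $\omega\in\Omega_p$. Hence $v_{p+1}>v_p$ by (3). Put $M:=\max_{\omega\in\Omega}g(x^p,\omega)>\rho$. For $k>p$, inequality (2) with $y=x^p$ gives

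$$
v_{p+1}\le v_k\le v_p+M\sum_{\omega\in\Omega_k}\nu^k(\omega).
$$

Thus (B) holds with $\sigma=(v_{p+1}-v_p)/M$, and Theorem 3.1 gives a contradiction. □

It remains to show that the output approximately solves $(P)$. We use the standard device of moving toward the Slater point; compare [8, Proposition 2.4]. Put $\gamma:=-\max_{\omega\in\Omega}g(\hat x,\omega)>0$.

**Theorem 3.2.** *Let Assumption 1.1 hold. If Algorithm 2.1 with tolerance $\rho$ stops and returns $x_\rho$, then*

$$
0\le v^*-f(x_\rho)\le\frac{\rho}{\gamma}\,\big(f(\hat x)-v^*\big).
\tag{5}
$$

*Hence, if it stops for all small $\rho$, then $f(x_\rho)\to v^*$ as $\rho\to0$. If, in addition, $(P)$ has a unique solution $x^*$, then $x_\rho\to x^*$.*

*Proof.* We already know that $f(x_\rho)\le v^*$. Since $g(x_\rho,\cdot)\le\rho$ and $g(\hat x,\cdot)\le-\gamma$ on $\Omega$, the point $(\gamma x_\rho+\rho\hat x)/(\gamma+\rho)$ is feasible for $(P)$. Convexity of $f$ gives $(\gamma+\rho)v^*\le\gamma f(x_\rho)+\rho f(\hat x)$, which proves (5).

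For the last claim, suppose that $\|x_{\rho_j}-x^*\|\ge\varepsilon>0$ for some sequence $\rho_j\to0$. Let $u^j$ be the point of $[x^*,x_{\rho_j}]$ at distance $\varepsilon$ from $x^*$. By convexity, $f(u^j)\le v^*$ and $g(u^j,\cdot)\le\rho_j$ on $\Omega$. Any cluster point of $\{u^j\}$ is therefore a second solution of $(P)$, a contradiction. □

This gives both conclusions of [10, Theorem 3.3] without the boundedness assumption made there on the relaxed feasible set.

## 4. An example

The nonemptiness requirement in Corollary 3.1 cannot be dropped.

**Example 4.1.** Take $n=\ell=1$ and

$$
f_1(x)=0,\qquad g(x,\omega)=(x-\omega)^2-4,\qquad \Omega=[-1,1].
$$

Assumption 1.1 holds with $\hat x=0$, and every $g(\cdot,\omega)$ is strictly convex. Each feasible point of a subproblem is optimal, with multipliers $\lambda_1=1$ and $\nu=0$. Let $\Omega_0=\{0\}$ and $0<\rho<5$, and choose

$$
x^k=2(-1)^k,\qquad \omega^k_{new}=(-1)^{k+1}.
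$$

Then $g(x^k,0)=0$, $g(x^k,\omega^k_{new})=5$, and $g(x^{k+1},\omega^k_{new})=-3$. These choices therefore form an infinite run of Algorithm 2.1 with bounded iterates. Here $\Omega_k=\emptyset$ for all $k\ge1$, so the condition "$\nu^k(\omega)\ge\delta$ for all $\omega\in\Omega_k$" holds vacuously.

## 5. Concluding remarks

For bounded iterates, all three termination criteria of [10], with the necessary proviso on $\Omega_k$ in the second, follow from the single inequality (3). A run that never stops produces a segment on which the functions with nonvanishing multipliers are constant, and each criterion excludes such a segment.

The only property of $\bar\Omega_{k+1}$ that we used is that it is a finite subset of $\Omega$ containing $\Omega_k$ and a point violated at $x^k$ by more than $\rho$. The same proofs therefore apply, under the same assumptions, when several constraints are added at each iteration.
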